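# A Short Proof of the Performance Guarantee for Data-Driven Optimization with Neural Networks

Claude

*Autonomous unpublished manuscript*

Chen, Lagzi and Milner bound the error of the decision obtained by minimizing a fitted neural network in terms of the network's generalization error. We give a short proof of their theorem, with its stated constants, from one application of Markov's inequality and one integral. The proof compares the fitting errors near the true and the prescribed decisions with each other, instead of bounding them separately. It also repairs two defects of the original, an assumption that cannot be satisfied and an incorrect substitution in the last step, and it doubles the exponent in the bound on the excess cost.

*Key words:* neural networks; data-driven optimization; generalization bound; Lipschitz continuity; quadratic growth

## 1. Introduction

A decision maker sees a covariate $x_0$ and would like to solve

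$$\min_{z} f_*(x_0,z),\qquad f_*(x,z)=\mathbb E[Y\mid X=x,\ Z=z], \tag{1}$$

where $z$ is a decision and $Y$ is a random cost. The function $f_*$ is known only through records of past covariates, decisions and costs.

**Example 1 (Staffing).** Let $x_0$ be the forecast arrival rate at a call center and $z$ the staffing level. A model of the daily cost may be accurate on average and still have a narrow dip at a poor staffing level. A manager who minimizes the model may then choose the dip. □

Chen et al. (2023), henceforth CLM, fit a neural network to the records and minimize it over $z$. Their main theorem, Proposition 3, limits the damage from such dips. It bounds both the distance to the optimal decision and the excess cost in terms of the network's mean squared error $\delta_N$.

This note makes three contributions.

First, it simplifies the proof. CLM prove a uniform error bound on balls and apply it four times. They introduce two auxiliary radii, allow one ball to be off center, and optimize a radius by calculus. Our proof has one radius, no lemma and no optimization, and it relies on no cited result.

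Second, it establishes the stated constant under assumptions that can hold. CLM's hypotheses contradict one another (Remark 1), so their statement is vacuously true. We make no use of this. We weaken the inequality responsible and prove their bounds under the weaker assumption, for any positive number of covariates and decision variables. Their own calculation, once corrected, gives a larger constant than they state (Remark 2). The degenerate case of a scalar decision with no covariate is treated in Remark 3.

Third, the same proof improves the bound on the excess cost from order $\delta_N^{1/(2d+4)}$ to order $\delta_N^{1/(d+2)}$, where $d$ is the dimension of $(x,z)$ and the other constants are fixed.

## 2. Related Work

Three lines of work bear on this note. The closest is CLM itself. From it we take the model, the plan of excluding distant decisions first, and the observation that a ball with enough probability contains a point of small error. A journal version has appeared (Lagzi et al., *Management Science*). We have not been able to examine its proofs, so our numbering, comparisons and criticisms refer only to the working paper. We know of no proof of the theorem by other authors.

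The second line concerns the stability of minimizers. It is standard to bound the excess cost by an increment of the difference between two objectives and then apply quadratic growth; see Bonnans and Shapiro (2000, Proposition 4.32). Nguyen et al. (2026, Theorem 4.1) give a recent account of how errors in the objective transfer to errors in the decision. Inequality (EC.1) below is of this kind.

The third line bounds the values of a function by an integral norm and a bound on its slope. It includes Sz.-Nagy (1941) and Nirenberg (1959); see Molchanova et al. (2018) for interpolation between Hölder and Lebesgue spaces. Comparing a Lipschitz function with a cone is a classical device in that subject, and we claim no novelty for it. Here we apply it to the difference of the errors on two disjoint balls, so that both balls are charged to the same $\delta_N$.

## 3. The Data-Driven Optimization Framework

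Covariates lie in $[-1,1]^{d_X}$ and feasible decisions in $\mathscr Z=[-1,1]^{d_Z}$, where $d_Z\ge1$. Put $d=d_X+d_Z$ and $Q=[-1,1]^d$. Thus $d\ge2$ whenever there is a covariate. Norms are Euclidean, and $B(p,t)$ is the closed ball in $\mathbb R^d$ with center $p$ and radius $t$.

A network $f_{\hat\theta}$ is fitted to the data $\{(X^i,Z^i,Y^i)\}_{i=1}^N$ and is then regarded as fixed. Given $x_0$, the prescribed decision is any

$$\hat z\in\arg\min_{z\in\mathscr Z} f_{\hat\theta}(x_0,z). \tag{2}$$

Let $z^*$ solve (1) over $\mathscr Z$. We write $p^*=(x_0,z^*)$ and $\hat p=(x_0,\hat z)$. The *excess cost* is $f_*(\hat p)-f_*(p^*)$.

## 4. From Generalization Error to Decision Quality

The assumptions are numbered as in CLM. They are CLM's, except that the last inequality of Assumption 6 is weaker. As in CLM's proof, $r,c_1,\dots,c_5$ are positive constants that do not depend on $z$. The first three assumptions describe the data and the fit.

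**ASSUMPTION 1 (Samples).** *The data are i.i.d. copies of $(X,Z,Y)$, where $Y$ is bounded and the law $\mu$ of $(X,Z)$ is concentrated on $Q$.*

**ASSUMPTION 2 (Generalization bound).** *For some $\delta_N>0$, $\int (f_{\hat\theta}-f_*)^2\,d\mu\le\delta_N$.*

**ASSUMPTION 3 (Lipschitz continuity).** *On $Q$, the functions $f_*$ and $f_{\hat\theta}$ have Lipschitz constants $K_*$ and $K_{\hat\theta}$. We set $K=K_*+K_{\hat\theta}$.*

CLM impose the condition on $f_{\hat\theta}$ in the text following their Assumption 3. It holds whenever the activation function is Lipschitz. The remaining assumptions describe the problem at $x_0$.

**ASSUMPTION 4 (Unique minimizer).** *The function $f_*(x_0,\cdot)$ has no minimizer in $\mathscr Z$ other than $z^*$.*

**ASSUMPTION 5 (Exploration near the optimum).** *On $B(p^*,r)$, the measure $\mu$ has density at least $c_1$.*

Since $\mu$ is concentrated on the closed set $Q$, this implies $B(p^*,r)\subset Q$.

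**ASSUMPTION 6 (Exploration away from the optimum).** *Every $z\in\mathscr Z$ with $\|z-z^*\|\ge r$ satisfies*

$$f_*(x_0,z)-f_*(p^*)\ge c_2\qquad\text{and}\qquad \mu\big(B((x_0,z),c_3)\big)\ge c_4 .$$

*In addition, $c_2>Kc_3$.*

CLM require the stronger inequality $c_2>2(c_3+r)K$.

**ASSUMPTION 7 (Quadratic growth).** *If $\|z-z^*\|\le r$, then $f_*(x_0,z)-f_*(p^*)\ge c_5\|z-z^*\|^2$.*

In particular $K>0$. We can now define the radius used in the proof.

**DEFINITION 1.** Let $L_d=\pi^{d/2}/\Gamma(d/2+1)$ be the volume of the unit ball in $\mathbb R^d$. Define $s>0$ by

$$\delta_N=\frac{4K^2c_1L_d\,s^{d+2}}{(d+1)(d+2)}. \tag{3}$$

**PROPOSITION 1.** *Let Assumptions 1–7 hold, and let $\delta_N$ be small enough that*

$$s<r,\qquad c_1L_ds^d\le c_4,\qquad K(c_3+4s)<c_2. \tag{4}$$

*Then*

$$c_5\|\hat z-z^*\|^2\ \le\ f_*(\hat p)-f_*(p^*)\ \le\ 2Ks. \tag{5}$$

Because $c_2>Kc_3$, condition (4) holds for all $\delta_N$ below a positive threshold that depends only on $d,K,r,c_1,\dots,c_4$. CLM's bounds follow by comparing constants.

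**COROLLARY 1 (Proposition 3 of CLM).** *Let $d\ge2$. Under the hypotheses of Proposition 1,*

$$\|\hat z-z^*\|\le R_N\qquad\text{and}\qquad |f_*(x_0,z^*)-f_*(x_0,\hat z)|\le K_*R_N,$$

*where*

$$R_N=\left[\frac{2}{c_5}\left(\frac{\delta_N d}{4Kc_1L_d}+2K\rho\right)\right]^{1/2},\qquad \rho=\left(\frac{d^2\delta_N}{16K^2c_1L_d}\right)^{\frac1{d+2}}. \tag{6}$$

Both proofs are in Section EC.1. The idea is as follows. The network rates $\hat p$ at least as well as $p^*$, so its signed errors at these points differ by at least the excess cost. If we shift both points by a vector $u$, this difference falls by at most $2K\|u\|$. Integrating over $\|u\|\le s$ shows that an excess cost above $2Ks$ would require a mean squared error above $\delta_N$. Markov's inequality is used only to check that the shifted points stay where the density is at least $c_1$.

**Remark 1 (Why Assumption 6 is weakened).** Since $B(p^*,r)\subset Q$, some feasible $z$ has $\|z-z^*\|=r$. For this $z$,

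$$c_2\le f_*(x_0,z)-f_*(p^*)\le K_*r\le Kr.$$

Hence CLM's inequality $c_2>2(c_3+r)K$ never holds together with their other assumptions.

The weaker version is easy to satisfy. Suppose that Assumptions 3–5 hold and that the density of $\mu$ is bounded away from zero on $Q$. Compactness gives a gap $c_2>0$, and any $c_3<c_2/K$ admits some $c_4>0$.

For a concrete instance, take $\mu$ uniform and $f_*(x,z)=\sum_j z_j^2$. Form the ReLU network $f_{\hat\theta}$ by interpolating each $z_j^2$ linearly on a grid. As the grid is refined, all seven assumptions hold with fixed constants while $\delta_N\to0$. □

**Remark 2 (The stated constant).** CLM's last step minimizes $\sqrt{\delta_N/(c_1L_db^d)}+2Kb$ over the radius $b$, and correctly finds $b=\rho$. At this radius the square root equals $4K\rho/d$, but it is recorded as $\delta_Nd/(4Kc_1L_d)$. Their argument therefore gives

$$c_5\|\hat z-z^*\|^2\le 4K\rho\,(1+2/d),$$

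which is weaker than their stated bound for small $\delta_N$. Our proof gives $c_5\|\hat z-z^*\|^2\le4K\rho$ for $d\ge2$. So the stated bound is correct, and its first summand can be dropped. □

**Remark 3 (A scalar decision with no covariate).** Proposition 1 also covers $d=1$, where it gives both bounds of Corollary 1 multiplied by $3^{1/6}$. Some loss is unavoidable here. Section EC.2 shows that $|\hat z-z^*|\le R_N$ can fail for arbitrarily small $\delta_N$ with all other constants fixed, even with uniform data and global quadratic growth. For $d=1$, CLM's statement thus holds only through the contradiction in Remark 1. □

## 5. Practical Considerations and Concluding Remarks

The proof uses only the Lipschitz constant and the mean squared error of the fitted function, so it applies to any Lipschitz regression model. Condition (4) says explicitly how small the error must be.

Two limitations of the original guarantee remain. The decision $\hat z$ in (2) is a global minimizer, which a gradient method need not find. Also, $K$ depends on the fitted network, so convergence as $N\to\infty$ requires control of $K_{\hat\theta}$ as well as of $\delta_N$.

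# E-Companion

## EC.1. Proofs

**Proof of Proposition 1.** The error $g=f_{\hat\theta}-f_*$ is $K$-Lipschitz on $Q$. By (2), every $p\in Q$ satisfies $f_{\hat\theta}(p)-f_{\hat\theta}(p^*)\le f_{\hat\theta}(p)-f_{\hat\theta}(\hat p)\le K\|p-\hat p\|$. Hence

$$f_*(p)-f_*(p^*)\le g(p^*)-g(p)+K\|p-\hat p\|. \tag{EC.1}$$

*Step 1: $\|\hat z-z^*\|\le r-s$.* Suppose not. Then some $p=(x_0,z)\in Q$ has $\|p-p^*\|\ge r$ and $\|p-\hat p\|\le s$. Indeed, take $p=\hat p$ if $\|\hat p-p^*\|\ge r$, and otherwise move $\hat p$ radially to the boundary of $B(p^*,r)$.

By Markov's inequality, (3) and (4),

$$\mu\{|g|>Ks\}\le\frac{\delta_N}{K^2s^2}<c_1L_ds^d\le c_4 .$$

By Assumptions 5 and 6, each of the balls $B(p^*,s)$ and $B(p,c_3)$ therefore contains a point of $Q$ where $|g|\le Ks$. Thus $g(p^*)\le2Ks$ and $-g(p)\le Ks+Kc_3$. Assumption 6 and (EC.1) now give $c_2\le K(c_3+4s)$, contrary to (4).

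This proves Step 1, and Assumption 7 gives the first inequality in (5).

*Step 2: $f_*(\hat p)-f_*(p^*)\le2Ks$.* Suppose not. Then (EC.1) with $p=\hat p$ gives $g(p^*)-g(\hat p)>2Ks$, so $\|\hat p-p^*\|>2s$. The balls $B(p^*,s)$ and $B(\hat p,s)$ are thus disjoint, and by Step 1 both lie in $B(p^*,r)$. For $\|u\|\le s$,

$$g(p^*+u)-g(\hat p+u)>2K(s-\|u\|)\ge0 .$$

Using Assumptions 2 and 5, the inequality $a^2+b^2\ge(a-b)^2/2$, and polar coordinates, we obtain

$$
\begin{aligned}
\delta_N&\ge c_1\int_{\|u\|\le s}\big[g(p^*+u)^2+g(\hat p+u)^2\big]\,\mathrm du\\
&>2K^2c_1\,d\,L_d\int_0^s(s-t)^2\,t^{d-1}\,\mathrm dt
=\frac{4K^2c_1L_d\,s^{d+2}}{(d+1)(d+2)}=\delta_N .
\end{aligned}
$$

This contradiction proves the second inequality in (5). □

**Proof of Corollary 1.** For $d\ge2$, (3) and (6) give

$$\Big(\frac{s}{2\rho}\Big)^{d+2}=\frac{(1+1/d)(1+2/d)}{2^d}\le\frac34 .$$

By (5), $\|\hat z-z^*\|^2\le2Ks/c_5\le4K\rho/c_5\le R_N^2$. The second bound follows because $f_*$ is $K_*$-Lipschitz. □

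For $d=1$ the displayed ratio equals $3$, which gives the factor $3^{1/6}$ in Remark 3.

## EC.2. Example

This example supports Remark 3 and is not used in the proofs. Let $d_X=0$ and $d_Z=1$, and let $\mu$ be uniform on $[-1,1]$. For $0<t\le1/4$, put $a=t-t^2$ and $T(z)=(t^2/2-2|z|)^+$. Define

$$f_*(z)=\min\{2|z|,t^2\}+2(|z|-t)^+,\qquad f_{\hat\theta}(z)=f_*(z)+T(z)-T(z-a).$$

The function $f_{\hat\theta}$ equals $t^2/2$ for $|z|\le t^2/4$, and equals $t^2/2+2|z-a|$ for $|z-a|\le t^2/4$. Elsewhere it agrees with $f_*$ and is at least $t^2/2$. Hence $\hat z=a$ satisfies (2), while $z^*=0$.

Both functions are continuous and piecewise linear, with slopes in $\{0,\pm2\}$. So $f_{\hat\theta}$ is a ReLU network and $K=4$. Moreover, $f_*(z)\ge z^2$ on $[-1,1]$. With $Y=f_*(Z)$, Assumptions 1–7 hold for

$$r=c_1=\tfrac12,\quad c_2=\tfrac14,\quad c_3=\tfrac1{32},\quad c_4=\tfrac1{64},\quad c_5=1,\quad \delta_N=\int_{\mathbb R}T(z)^2\,\mathrm dz=\frac{t^6}{24}.$$

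Of these constants, only $\delta_N$ depends on $t$. Substitution in (6) gives

$$R_N^2=(2/3)^{1/3}\,t^2+\frac{t^6}{192},\qquad\text{whereas}\qquad|\hat z-z^*|^2=(1-t)^2t^2 .$$

Thus $|\hat z-z^*|>R_N$ for all sufficiently small $t$.
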